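# The Limits of Universal Balance: Optimal Expert Overload for a Shared Low-Rank Router under Heterogeneous Top-K Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated fine-tuning of a Sparse Mixture-of-Experts (SMoE), clients share one router but differ in their data and in the number $K_c$ of experts they activate. The bias bound behind UB-SMoE is smallest when every client uses all experts equally. We determine how closely a shared deterministic router can approach this ideal in one layer. Consider $C$ clients, $M$ experts, token dimension $d$ and a router adapter of rank $r$, with $2\le r\le M\le d$. For worst-case token densities, the best achievable overload is, up to absolute constants,

$$\Phi=\max\Big\{1,\ \frac Cd,\ \frac{M}{rd}\sum_{c=1}^C\frac1{K_c}\Big\},$$

provided $\Phi\le M/\max_cK_c$. A truncated formula holds otherwise. Suppose also that the budgets are bounded, $r\to\infty$, $M=o(d)$ and $\Phi=o(M)$. Then the optimum is $(1+o(1))\Phi$ for full-rank adapters, for equal budgets, and for power-of-two budgets with $r=o(M)$. The lower bounds hold for every pre-trained router and cover Dynamic Modulated Routing. The upper bounds are existence results about utilization and do not control task loss.

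## 1. Introduction

UB-SMoE (Tran et al., 2026) lets each client activate as many experts as it can afford. Its convergence theorem has an error floor caused by sparse gradients. Its Corollary 1 estimates the contribution of client $c$ through $\sum_i(1-p_{c,i})^2$, where $p_{c,i}$ is the probability that the client activates expert $i$. This sum is minimized at $p_{c,i}=K_c/M$, and Dynamic Modulated Routing (DMR) is introduced to reduce imbalance.

That minimum is computed separately for each client, while the router is **shared**. We ask how close one router can bring all clients to their minima. Two obstructions arise:

1. **Limited parameters.** A client with budget $K_c$ can use up about $M/K_c$ of the router's degrees of freedom.
2. **Limited dimension.** Even a full-rank router cannot spread many more than $d$ clients over all experts.

We show that these are the only obstructions, up to constants. Our contributions are:

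- **An overload law** for arbitrary budgets and all $2\le r\le M\le d$ (Theorem 1). It also governs the sum in the UB-SMoE corollary.
- **The exact leading constant** in the three asymptotic regimes listed in the abstract (Theorem 2).
- **The rank needed for perfect balance** when $M$ and the budgets are powers of two and $C<d$ (Corollary 1).

| Work | Data | Budgets | Router | Guarantee |
|---|---|---|---|---|
| Wong et al. (2026) | one Gaussian | one $K$ | rank $\log_2M$, $M$ a power of two | exact balance |
| Karasev et al. (2014) | $C\le d$ densities | Top-1 | affine, full rank, $M$ a prime power | exact balance |
| This work | any number of densities | arbitrary | rank $r$, $2\le r\le M\le d$ | optimal overload up to constants |

## 2. Preliminaries

Client $c\in[C]$ draws tokens from a distribution $\mathcal D_c$ with a density on $\mathbb R^d$. The budgets are ordered as $1\le K_1\le\dots\le K_C\le M$.

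**Definition 1 (Shared Router).** Fix any pre-trained $W_0\in\mathbb R^{M\times d}$. A router consists of $B\in\mathbb R^{M\times r}$, $A\in\mathbb R^{r\times d}$ and $\phi\in\mathbb R^M$, so it has

$$P=r(d+M)+M$$

parameters. Its raw scores are $s(x)=(W_0+BA)x$. The modulation $\phi_i$ is added either to every score (*additive bias*) or only to the two largest raw scores (*DMR* with $N_p=2$, as in UB-SMoE). Client $c$ activates the $K_c$ experts with the largest resulting scores. Ties go to the smaller index.

All results hold for both kinds of modulation.

**Definition 2 (Overload).** The peak and quadratic overloads of a router are

$$\lambda=\max_{c,i}\frac{M\,p_{c,i}}{K_c},\qquad \chi=\max_c\chi_c,\quad\text{where }\chi_c=\frac{M}{K_c^2}\sum_ip_{c,i}^2 .$$

We write $\lambda^*=\sup_{\mathcal D_1,\dots,\mathcal D_C}\inf_{B,A,\phi}\lambda$ and define $\chi^*$ in the same way.

The router may depend on the distributions. Since $\sum_ip_{c,i}=K_c$, we have $1\le\chi\le\lambda$. Thus $\lambda^*=1$ means that any family of clients can be balanced to arbitrary precision. The link to UB-SMoE is the identity

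$$\sum_{i}(1-p_{c,i})^2=M\Big(1-\frac{K_c}{M}\Big)^2+(\chi_c-1)\frac{K_c^2}{M}.\tag{1}$$

The first term on the right is the perfect-balance value in their corollary.

## 3. Two Obstructions to Universal Balance

Both bounds hold for every $r\ge0$ and every $W_0$. All proofs are in Appendix A.

### 3.1 Obstruction 1: Limited Parameters

**Proposition 1.**

$$\sum_{c=1}^C\Big(\Big\lceil\frac{M}{\lambda^*K_c}\Big\rceil-1\Big)\le P .$$

The hard clients are mixtures of tiny balls. A router must split each ball to avoid overload, and it can split at most $P$ balls in generic position.

### 3.2 Obstruction 2: Limited Dimension

**Proposition 2.** For every $j\in[C]$ and $\tau\ge\chi^*$,

$$j\Big(1-2\sqrt{\tau(K_j+2)/M}\Big)\le(d+M)\,\tau .$$

Here each client is a single tiny ball, at which many experts must be nearly tied. The difficulty is that a router can use vastly different scales for different groups of experts.

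## 4. Overload Analysis

The overload of client $c$ never exceeds $M/K_c$. To account for this cap, define

$$\Phi_j=\max\Big\{1,\ \frac jd,\ \frac M{rd}\sum_{c\le j}\frac1{K_c}\Big\},\qquad \Psi=\max_{j\in[C]}\min\Big\{\frac M{K_j},\ \Phi_j\Big\}.$$

Then $\Phi=\Phi_C$, and $\Psi=\Phi$ whenever $\Phi\le M/K_C$.

**Theorem 1 (Overload Law).** If $2\le r\le M\le d$, then for all budgets and all $W_0$,

$$\frac{\Psi}{16}\le\chi^*\le\lambda^*\le30\,\Psi .$$

By (1), once $\Psi>16$, no training procedure for a shared router can guarantee the perfect-balance value for all clients. The theorem then gives the size of the unavoidable excess, up to constants when $\Psi$ is large.

**Theorem 2 (Leading Constant).** Consider a sequence of instances with bounded budgets, $r\le M$, $r\to\infty$, $M=o(d)$ and $\Phi=o(M)$. Then $\lambda^*=(1+o(1))\Phi$ in each of these cases:

1. $r=M$, in which case $\Phi=\max\{1,C/d\}$;
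2. all budgets are equal;
3. all budgets are powers of two and $r=o(M)$.

**Corollary 1 (Rank for Perfect Balance).** Let $M$ and all budgets be powers of two, with $K_C<M$ and $C<d$. Then

$$r\ge\frac{M}{d-C}\sum_c\frac1{K_c}+\log_2M+1\ \Longrightarrow\ \lambda^*=1\ \Longrightarrow\ r\ge\frac{\sum_c(M/K_c-1)-M}{d+M}.$$

**Remark (Rank one fails).** Take $r=1$, $W_0=0$, all $K_c=1$ and $C>4M^2$. Let $\mathcal D_c=\mathcal N(0,R^{2c}I)$. Routing depends on a single projection $y=a^\top x$ with $\|a\|=1$, and it has at most $4M^2$ breakpoints in $y$. So some band $R^{c-1/2}<|y|<R^{c+1/2}$ contains none. Letting $R\to\infty$ gives $\lambda^*\ge M/2$ for every $d$. At rank two, Theorem 1 gives $\lambda^*\le30$ once $d\ge MC$.

## 5. Methodology: Constructing Balanced Routers

All our constructions take $\phi=0$. The first one permits partial balance at a proportional cost. Call $\rho\in[q-1]$ *admissible* for a prime $q$ if $\rho$ is even or $\rho=q-1$.

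**Proposition 3 (Balancing Capacity).** Let $q$ be prime and $\rho$ admissible. Let $\nu_c$ be finitely many distributions with densities on $\mathbb R^d$, and let $k_c,m_c\in[q]$ satisfy

$$\sum_c(m_c-1)\le\rho(d-1).$$

Then some $S\in\mathbb R^{q\times d}$ with distinct rows and rank at most $\rho$ has the following property. For every $c$, each index is among the top $k_c$ entries of $Sx$ with $\nu_c$-probability at most $k_c/m_c$.

The case $q=2$ is the ham sandwich theorem for linear hyperplanes. The second construction makes high-budget clients cheaper, because they can ignore the lower levels of a tree.

**Proposition 4 (Tree Router).** Let the budgets and $K\ge K_C$ be powers of two. Let $q$ be a prime with $qK\le M$, and let $C<d$. If

$$r\ge\frac{qK}{d-C}\sum_c\frac1{K_c}+\log_2K+2,$$

then $\lambda^*\le M/(qK)$.

Corollary 1 follows from Proposition 1 and from Proposition 4 with $q=2$ and $K=M/2$.

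## 6. The UB-SMoE Configuration

UB-SMoE uses $M=64$, $d=2048$ and $r=20$, with equally many clients at budgets $1,2,4,8$. Hence $\sum_c(M/K_c-1)=29C$.

- **Modulation alone fails at 4 clients.** With $r=0$ we have $P=64<116$, so $\lambda^*>1$ by Proposition 1.
- **The adapter suffices for 1020 clients.** The six levels of the tree in Appendix A.3 need $1+1+2+4+4+4=16$ hyperplanes. So $\lambda^*=1$ already at rank 16.
- **The adapter fails at 1460 clients.** Here $29C=42340>42304=P$.

## 7. Related Work

Loss-free balancing adjusts expert biases (Wang et al., 2024; Han and Zhong, 2025). Neitemeier et al. (2026) characterize the biases that balance one batch at one budget. Wong et al. (2026) study low-rank routers and balance Gaussian tokens with logarithmic rank.

**Distinction from Mass Partition Theorems.** Top-1 affine routers are power diagrams. Soberón (2012), Karasev et al. (2014) and Blagojević and Ziegler (2014) equipartition $d$ measures into convex cells, using a single power diagram when $M$ is a prime power. Pooling clients turns this into overload $\lceil C/d\rceil$ for full-rank Top-1 routing. Theorem 2 removes the ceiling asymptotically, allows different budgets and proves optimality. Blagojević et al. (2017) treat more than $d$ measures, but require each cell to receive mass from many of them. We bound the mass that every cell receives from every measure.

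**Techniques from Earlier Work.** The covering method in Proposition 3 is due to Karasev and Volovikov (2011, Theorems 5.1 and 6.5 and Lemma 5.9). The full-rank case is a direct application of their method. Our addition is the treatment of coinciding rows under a rank constraint, which gives the capacity $\rho(d-1)$. Lemma 4 uses Simon's (2015) method of annihilating Fourier coefficients. Lemma 2 is an approximate form of the incidence counts of scene analysis (Whiteley, 1989). The sampling step in Proposition 2 follows Clarkson and Shor (1989).

## 8. Conclusion

For $2\le r\le M\le d$, the worst-case overload of a shared router is of order $\Psi$. The rank a client needs for perfect balance scales inversely with its budget, and beyond roughly $d$ clients no rank removes the overload.

## Appendix A. Proofs

We use Bertrand's postulate, the prime number theorem and two further standard facts.

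**(F1)** Let $\mathbb Z_q$, with $q$ prime, act freely and orthogonally on the sphere $S^{n-1}$. There is no equivariant map from it to a lower-dimensional sphere with such an action. Moreover, $S^{n-1}$ cannot be covered by fewer than $n$ *elementary* sets. These are open invariant sets admitting a locally constant equivariant map to a finite free $\mathbb Z_q$-set. See Dold (1983) and Karasev and Volovikov (2011, §2).

**(F2)** The dimension of a semialgebraic set does not increase under closure or semialgebraic maps. A semialgebraic set with fibers of dimension at most $b$ over a base of dimension at most $a$ has dimension at most $a+b$ (Bochnak et al., 1998).

Affine functions are normed by the Euclidean norm of their coefficient vector. Balls are open.

### A.1 Key Lemmas

**Lemma 1 (Few Split Balls).** For every $N$ there are $N$ balls in $\mathbb R^d$ such that every router has constant activation sets, at all budgets, on all but at most $P$ of them.

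*Proof.* Routing is determined by the signs of finitely many affine functions $s_i-s_j+a\phi_i-b\phi_j$, with $a,b\in\{0,1\}$. Their coefficients are polynomials in the $P$ parameters.

Choose $I\subseteq[N]$ with $|I|=P+1$, and assign one of these functions to each $n\in I$. Normalize the assigned functions for all parameter values at which none is identically zero. Let $Y$ be the closure of the resulting set of tuples $(y_n)_{n\in I}$. It is compact and has dimension at most $P$ by (F2).

The zero set of a unit affine function has dimension at most $d-1$. So the tuples $(x_n)_{n\in I}$ for which some $y\in Y$ satisfies $y_n(x_n)=0$ for all $n\in I$ form a set of dimension at most

$$P+(P+1)(d-1)<(P+1)d.$$

There are finitely many choices of $I$ and of the assignment, so we can pick $x_1,\dots,x_N$ avoiding all these sets. By compactness there is $\delta>0$ such that $\max_{n\in I}|y_n(x_n)|\ge\delta$ for every choice and every $y\in Y$.

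Take the balls of radius $\delta$ around the $x_n$. If routing is nonconstant on ball $n$, then some nonzero comparison function vanishes in it. Its normalization is 1-Lipschitz, so $|y_n(x_n)|<\delta$. This cannot happen for $P+1$ balls at once. ∎

**Lemma 2 (Few Leaders).** Let $D=d+M$. There are balls $\mathcal B_1,\dots,\mathcal B_C$ with the following property. Take any nonempty $T\subseteq[M]$ and any affine scores $(s_i)_{i\in T}$. Let $L_c$ be the set of experts that rank first within $T$ at some point of $\mathcal B_c$. Then

$$\sum_c(|L_c|-1)\le D(|T|-1).$$

*Proof.* **Centers.** Consider $R\subseteq[M]$, subsets $E_c\subseteq R$ and affine functions $(f_i)_{i\in R}$, one of which is zero. Let $\rho$ be the dimension of their affine hull. Let $\kappa_c$ be that of $\{f_i:i\in E_c\}$, with $\kappa_c=0$ if $E_c$ is empty.

The tuples with a given $\rho$ form a set of dimension at most $\rho D$. For a fixed tuple, the points where all $f_i$ with $i\in E_c$ agree form an empty set or a flat of codimension $\kappa_c$. By (F2), we can therefore choose centers $x_1,\dots,x_C$ such that, for all these data,

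$$\text{if }(f_i)_{i\in E_c}\text{ agree at }x_c\text{ for every }c,\text{ then }\sum_c\kappa_c\le\rho D.\tag{2}$$

**Radius.** Suppose that no radius works. Then there are radii tending to zero and scores $s^{(n)}$ that violate the claim with the same $T$ and the same sets $L_c$. For nonempty $R\subseteq T$, put

$$e(R)=\sum_c(|L_c\cap R|-1)_+ .$$

We prove $e(R)\le D(|R|-1)$ by induction on $|R|$. Taking $R=T$ then gives a contradiction.

We may assume $e(R)>0$. Then two experts of $R$ lie in the same $L_c$. Their score functions differ, since otherwise the one with the larger index would never rank first. Subtract one fixed expert's score from all scores in $R$, rescale so that the largest norm is one, and pass to a convergent subsequence. The limit $(f_i)_{i\in R}$ has affine dimension $\rho\ge1$.

For $i,j\in L_c\cap R$, the function $s_i^{(n)}-s_j^{(n)}$ has a zero in the shrinking ball. Hence $f_i(x_c)=f_j(x_c)$, and (2) applies with $E_c=L_c\cap R$.

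Choose affinely independent $f_{i_0},\dots,f_{i_\rho}$. Put $i$ in $R_t$ if $t$ is the least index with $f_i\in\operatorname{aff}(f_{i_0},\dots,f_{i_t})$. This partitions $R$ into $\rho+1$ nonempty parts. Representatives of different parts are affinely independent, so $L_c$ meets at most $\kappa_c+1$ parts. Therefore

$$e(R)\le\sum_te(R_t)+\sum_c\kappa_c\le D\sum_t(|R_t|-1)+\rho D=D(|R|-1).\qquad∎$$

**Lemma 3 (Lexicographic Routing).** Suppose the rows of $S^{(1)},\dots,S^{(h)}\in\mathbb R^{M\times d}$ span a space of dimension at most $r$. Compare experts lexicographically by the keys $S^{(1)}x,\dots,S^{(h)}x$. Call an expert *eligible* for client $c$ if fewer than $K_c$ experts are strictly ahead of it.

For every $\varepsilon>0$ there is a router for which each $p_{c,i}$ is at most $\varepsilon$ plus the $\mathcal D_c$-probability that $i$ is eligible.

*Proof.* Take $\phi=0$ and $BA=\sum_\ell t^{h+1-\ell}S^{(\ell)}$. For each fixed $x$ and all large $t$, the scores respect every strict lexicographic comparison, whatever $W_0$ is. So only eligible experts are activated. Apply the reverse Fatou lemma as $t\to\infty$. ∎

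We often split the experts into $q$ groups of size at least $n=\lfloor M/q\rfloor$, and give each expert its group's row of a matrix $S$ as first key. Then

$$\text{an eligible expert belongs to one of the top }k_c=\min\{q,\lceil K_c/n\rceil\}\text{ groups.}\tag{3}$$

**Lemma 4 (Fans).** Let $\nu_c$ be finitely many finite measures with densities on $\mathbb R^d$. Let positive integers $J_c$ satisfy $\sum_c(J_c-1)\le d-1$. There is a nonzero $a\in\mathbb C^d$ such that $z(x)=a^\top x$ satisfies, for every $c$ and every closed arc $I$ of half-length $\pi/J_c$,

$$\nu_c(\arg z\in I)\le\frac{\pi^2}{4J_c}\,\nu_c(\mathbb R^d).$$

*Proof.* The moments $\int(z/|z|)^k\,d\nu_c$, for $1\le k<J_c$, define a continuous map from $S^{2d-1}$ to a complex space of dimension at most $d-1$. Take a prime $q\ge\max_cJ_c$. Multiplying $a$ by $e^{2\pi\mathrm i/q}$ multiplies the $k$-th moment by $e^{2\pi\mathrm ik/q}$. Both actions are free away from zero, so by (F1) all the moments vanish at some $a$.

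The Fejér kernel $F_J(\alpha)=\frac1J\big(\sin(J\alpha/2)/\sin(\alpha/2)\big)^2$ is nonnegative and has degree $J-1$ and mean one. Hence $\int F_{J_c}(\arg z-\alpha_0)\,d\nu_c=\nu_c(\mathbb R^d)$ for every $\alpha_0$. The claim follows because $F_J\ge4J/\pi^2$ on $[-\pi/J,\pi/J]$. ∎

### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* Let $N_c=\lceil M/(\lambda^*K_c)\rceil-1$, and suppose $\sum_cN_c>P$. Give each client with $N_c>0$ the equal mixture of the uniform distributions on its own $N_c$ balls from Lemma 1. Every router is constant on some ball. If that ball belongs to client $c$, then some $p_{c,i}\ge1/N_c$. So every router has

$$\lambda\ge\min_{c:N_c>0}\frac M{K_cN_c}>\lambda^*,$$

a contradiction. ∎

*Proposition 2.* By continuity we may assume $\tau>\chi^*$. We may also assume $\tau\le M$, since otherwise the left side is negative. Make client $c$ uniform on the ball $\mathcal B_c$ of Lemma 2, and take a router with $\chi\le\tau$. By Cauchy–Schwarz, each client activates at least $m=M/\tau$ different experts.

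Put $K'=K_j+2$. Order the experts by the modulated scores under additive bias, and by the raw scores under DMR. In both cases the scores used are affine. An expert activated by a client $c\le j$ has fewer than $K'$ experts ahead of it at that token. For DMR, this holds because modulation preserves the order of all experts other than the two candidates.

Form $T$ by keeping each expert independently with probability $\theta=(mK')^{-1/2}$. An expert that client $c\le j$ activates belongs to $L_c$ with probability at least $\theta(1-\theta)^{K'}\ge\theta(1-\theta K')$.

Lemma 2 gives $\sum_{c\le j}(|L_c|-1)\le D|T|$, which is also true for empty $T$. Taking expectations,

$$j\big(m\theta(1-\theta K')-1\big)\le D\theta M .$$

Divide by $m\theta$ and use $\theta K'=1/(m\theta)=\sqrt{K'/m}$. ∎

### A.3 Proofs of Propositions 3 and 4

*Proposition 3.* Let $G=\mathbb Z_q$ shift the coordinates of $\mathbb R^q$ cyclically. For odd $q$, the space $\mathbf 1^\perp$ is a sum of invariant planes. So for every admissible $\rho$ there is an invariant $U\subseteq\mathbf 1^\perp$ of dimension $\rho$. We use one observation:

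$$\text{an invariant subspace of }U\text{ on which two given coordinates agree is }\{0\}.\tag{4}$$

Indeed, since $q$ is prime, shifting the equality shows that each vector of the subspace is constant.

Let $\mathbb S$ be the unit sphere of $q\times d$ matrices whose columns lie in $U$. It has dimension $\rho d-1$, and $G$ acts freely on it. We cover all unwanted matrices by elementary sets.

**Repeated rows.** Let $Z\subseteq\mathbb S$ be the closed set of matrices with two equal rows. For $S\in Z$, define

$$U_S=\{u\in U:\ u_i=u_j\text{ whenever rows }i\text{ and }j\text{ of }S\text{ are equal}\}.$$

This space contains the columns of $S$, so it is nonzero. By (4), it is not invariant, and in particular it is not $U$. Thus $Z$ is the union of the sets $Z_t=\{S\in Z:\dim U_S=t\}$ for $1\le t\le\rho-1$.

Distinct rows remain distinct under small perturbations, so $U_{S'}\supseteq U_S$ for $S'\in Z$ near $S$. Hence $S\mapsto U_S$ is locally constant on $Z_t$. It is equivariant and takes finitely many values, which $G$ permutes freely.

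Replace each fiber $F$ of this map by the open set

$$\{S\in\mathbb S:\operatorname{dist}(S,F)<\operatorname{dist}(S,Z_t\setminus F)\}\supseteq F.$$

These open sets are pairwise disjoint and are permuted like the fibers. Their union is an elementary set containing $Z_t$. So $\rho-1$ elementary sets cover $Z$.

**Unequal loads.** For $S\notin Z$, score ties have probability zero. The vector $v_c(S)\in\mathbb R^q$ of Top-$k_c$ activation probabilities is therefore continuous and equivariant on $\mathbb S\setminus Z$.

For $1\le\ell<m_c$, let $O_{c,\ell}\subseteq\mathbb S\setminus Z$ be the set where the $\ell$-th largest entry of $v_c$ strictly exceeds the next one. On this open set, the set of the $\ell$ largest positions is locally constant and equivariant. Since $G$ acts freely on nonempty proper subsets of $[q]$, the set $O_{c,\ell}$ is elementary.

We have used at most $\rho-1+\sum_c(m_c-1)\le\rho d-1$ elementary sets. By (F1), some $S$ lies outside all of them. Its rows are distinct, and the $m_c$ largest entries of each $v_c$ are equal. All entries sum to $k_c$, so none exceeds $k_c/m_c$. ∎

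*Proposition 4.* Take $q$ complete binary trees with $K$ leaves each. Assign the experts to leaves so that every leaf has at least one.

**Roots.** Apply Proposition 3 with $k_c=1$, $m_c=q$ and the least admissible $\rho\ge C(q-1)/(d-1)$. Such a $\rho$ exists because $C\le d-1$, and $\rho\le C(q-1)/(d-1)+2$. Send each token to the root with the largest entry of $Sx$. Each root receives exactly $1/q$ of every client's mass.

**Lower levels.** At depth $\ell$, call client $c$ *active* if $K_c<K/2^\ell$. Let $C_\ell$ be the number of active clients. One linear hyperplane bisects any $d-1$ measures. So one hyperplane bisects the mass of every active client at each of

$$\lfloor(d-1)/C_\ell\rfloor\ge(d-C)/C_\ell$$

nodes. Hence $1+q2^\ell C_\ell/(d-C)$ hyperplanes suffice for this depth. If $C_\ell=0$, a single arbitrary hyperplane suffices. At each node, a token moves to the child indicated by its side of that node's hyperplane.

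Client $c$ is active at depths $\ell<\log_2(K/K_c)$. The total number of linear forms used is therefore at most

$$2+\log_2K+\frac1{d-C}\sum_c\big(q-1+q(K/K_c-1)\big)\le r .$$

**Scores.** An expert's first key is its root's entry of $Sx$. Its later keys are the linear forms along its path, each signed to be positive for tokens that take that branch.

Almost surely, the experts in any subtree through which the token passes are strictly ahead of all other experts. So an expert is eligible for client $c$ only if the token passes through its ancestor with $K_c$ leaves. This has probability exactly $K_c/(qK)$. Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 1

**Lower bound.** Suppose $\chi^*<\tau<\Psi/16$. Then $\tau>1$, and some $j$ has $M/K_j>16\tau$ and $\Phi_j>16\tau$.

Since $K_j+2\le3K_j$, the bracket in Proposition 2 is at least $1-\sqrt3/2>1/8$. With $M\le d$, that proposition gives $j/d<16\tau$. It follows that

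$$\frac M{rd}\sum_{c\le j}\frac1{K_c}>16\tau .$$

For $c\le j$, put $N_c=\lfloor M/(2\tau K_c)\rfloor\ge\frac78\cdot\frac M{2\tau K_c}$. Then $\sum_{c\le j}N_c>7rd>2P$, because $P\le\frac52rd$. Give these clients equal mixtures of $N_c$ balls from Lemma 1.

Every router is constant on at least half the balls of some client $c$. Let $a_i$ count how many of those balls activate expert $i$. Then $p_{c,i}\ge a_i/N_c$ and $\sum_ia_i^2\ge\sum_ia_i\ge K_cN_c/2$. Hence $\chi_c\ge M/(2K_cN_c)\ge\tau$. This contradicts $\chi^*<\tau$.

**Upper bound.** Clients with $M/K_c\le\Psi$ have overload at most $\Psi$ under every router. The other clients form an initial segment $[j]$, which we may assume is nonempty. By the definition of $\Psi$, we have $\Phi_j\le\Psi$. Put $\Lambda=6\Psi$.

Let $g$ be the largest number that is one or a prime and satisfies $3g-1\le r$. Bertrand's postulate gives $g>r/6$. Split the experts into $g$ groups of sizes $n_t\ge n=\lfloor M/g\rfloor$. Let $\mathcal L=\{c\le j:K_c\le n\}$.

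*First key.* If $g=1$, use the zero key. Otherwise apply Proposition 3 with $q=g$ and $\rho=g-1$ to the following distributions:

- each client $c\le j$, with $k_c$ from (3) and $m_c=\lceil g/\Lambda\rceil$;
- if $\mathcal L$ is nonempty, the mixture of its clients with weights proportional to $1/K_c$, with $k=1$ and $m=g$.

Here $d\ge r\ge5$, and the total cost is at most

$$\frac{jg}\Lambda+g-1\le\frac{dg}6+g-1\le(g-1)(d-1),$$

so the proposition applies.

For a client $c\le j$ outside $\mathcal L$, the eligibility probability of each expert is at most

$$\frac{k_c\Lambda}g\le\frac{2K_c\Lambda}{ng}\le\frac{4\Lambda K_c}M.$$

For $c\in\mathcal L$, let $w_{c,t}$ be the probability that group $t$ ranks first. Including the case $g=1$, we have

$$w_{c,t}\le\frac\Lambda g,\qquad\sum_{c\in\mathcal L}\frac{w_{c,t}}{K_c}=\frac1g\sum_{c\in\mathcal L}\frac1{K_c}.\tag{5}$$

*Second key.* Fix a group $t$, and consider the clients $c\in\mathcal L$ with $w_{c,t}>0$. Put

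$$b_c=\lfloor n/K_c\rfloor=\lfloor M/(gK_c)\rfloor\ge\frac M{2gK_c},\qquad J_c=\lceil w_{c,t}\,g\,b_c/\Lambda\rceil .$$

By (5), $J_c\le b_c$ and

$$\sum_c(J_c-1)\le\frac M{g\Lambda}\sum_{c\in\mathcal L}\frac1{K_c}\le\frac{rd}{6g}<d .$$

Apply Lemma 4 to the restrictions of these $\mathcal D_c$ to the event that group $t$ ranks first. This gives a complex linear form $z_t$. Give expert $u\in\mathbb Z_{n_t}$ of the group the second key $\operatorname{Re}(e^{-2\pi\mathrm iu/n_t}z_t(x))$. The rows of both keys span a space of dimension at most $(g-1)+2g\le r$.

Suppose this expert is eligible for $c\in\mathcal L$. Then group $t$ ranks first. Moreover, $\arg z_t(x)$ is within $\pi K_c/n_t\le\pi/J_c$ of $2\pi u/n_t$, since otherwise $K_c$ experts of the group would have strictly closer directions. Its eligibility probability is therefore at most

$$\frac{\pi^2w_{c,t}}{4J_c}\le\frac{\pi^2\Lambda}{4gb_c}\le\frac{5\Lambda K_c}M .$$

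Lemma 3 gives $\lambda^*\le5\Lambda=30\Psi$. ∎

### A.5 Proof of Theorem 2

Write $Q=\frac M{rd}\sum_c1/K_c$.

**Lower bound.** We may assume $\lambda^*\le\Phi=o(M)$. Since $P=(1+o(1))rd$ and the budgets are bounded, Proposition 1 gives $\lambda^*\ge(1-o(1))Q$. Proposition 2 with $j=C$ and $\tau=\lambda^*$ gives $\lambda^*\ge(1-o(1))C/d$. Finally, $\lambda^*\ge1$.

**Upper bound, cases 1 and 2.** Let $b=1$ in case 1, and let $b$ be the common budget in case 2. Take the largest prime $q\le M/b$, and set

$$\rho=\min\{2\lfloor r/2\rfloor,\,q-1\},\qquad m=\min\{q,\,1+\lfloor\rho(d-1)/C\rfloor\}.$$

In (3) we have $k_c\le K_c/b$. Proposition 3 with all $m_c=m$, followed by Lemma 3, gives

$$\lambda^*\le\frac M{bm}\le\max\Big\{\frac M{bq},\ \frac{MC}{b\rho(d-1)}\Big\}=(1+o(1))\Phi .$$

The last step uses $q=(1-o(1))M/b$ and $\rho=(1-o(1))\min\{r,M/b\}$.

**Upper bound, case 3.** Put $K=K_C$, and split the sequence into two subsequences.

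Suppose first that $Q\ge2K$. Take the largest prime $q\le M/K$ and $\rho=2\lfloor r/2\rfloor$, which is eventually admissible because $r=o(M)$. Put

$$\tau=\frac{Qrd}{\rho(d-1)}\ge Q,\qquad m_c=\Big\lceil\frac M{\tau K_c}\Big\rceil\le\Big\lceil\frac M{2K}\Big\rceil\le q.$$

Then $\sum_c(m_c-1)\le\rho(d-1)$, and $k_c=1$ in (3). Proposition 3 and Lemma 3 give $\lambda^*\le\tau=(1+o(1))Q$.

Suppose instead that $Q<2K$. Then $C\le KQrd/M=o(d)$, and $\Phi$ is bounded. Fix $\eta>0$, and take the largest prime $q\le M/((1+\eta)\Phi K)$. The rank required by Proposition 4 is at most

$$\frac r{1+\eta}\cdot\frac d{d-C}+\log_2K+2,$$

which is eventually below $r$. Hence $\lambda^*\le M/(qK)=(1+\eta+o(1))\Phi$. Let $\eta\to0$. ∎

## Appendix B. Discussion and Limitations

The results concern one layer and worst-case distributions. The upper bounds use large adapters that override $W_0$, and they come with no efficient algorithm. The lower bounds require a shared deterministic router, so they do not apply to client-specific biases or randomized routing.

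We bound utilization and the sum in (1), which is only a proxy for the optimization error. That sum varies by at most a factor $(1-K_c/M)^{-1}$ across routers, so a large overload does not by itself imply a large loss.

We did not optimize the constants 16 and 30. The leading constant outside the three cases of Theorem 2 remains open, for example at low rank with budgets 2 and 3.
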